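# A Short Proof of Self-Concordance for the Matrix Lee–Sidford Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Zhang proved that their matrix Lee–Sidford barrier, for a semidefinite constraint of order $n$ in $m$ variables, is self-concordant with parameter $O(m\log^2(2mn))$. We give a short proof of all five parts of their barrier theorem and lower the parameter by a factor of $10^4$. No third derivative of a matrix expression is computed. Along any line, the barrier agrees to third order with a linear function plus an exponential sum $u$, and Hölder's inequality gives $|u(x+i\eta)|\le u(x)$. A one-variable convolution identity turns this property into the required bound on $u'''$.

## 1 Introduction

Semidefinite programming (SDP), in dual form, minimizes a linear function over the closure of
$$\Omega:=\{y\in\mathbb R^m:S(y)\succ0\},\qquad S(y):=\sum_{i=1}^my_iA_i-C,$$
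where $A_1,\dots,A_m,C$ are real symmetric $n\times n$ matrices. Given a $\nu$-self-concordant barrier for $\Omega$, an interior-point method reaches high accuracy in $\widetilde O(\sqrt\nu)$ iterations [NN94].

The logarithmic barrier has $\nu=n$, and combining it with the volumetric barrier gives $\nu=O(\sqrt{mn})$ [NN94, Ans00]. For linear programs, Lee and Sidford [LS19] obtained $\nu=O(m\log^5n)$ from Lewis weights. Song and Zhang [SZ26] extended this construction to SDP and proved $\nu=O(m\log^2(2mn))$.

The hardest step in [SZ26] bounds the third derivative of a trace power by its second derivative. For diagonal matrices, the trace power is a sum $u(t)=\sum_jc_je^{\lambda_jt}$ with $c_j\ge0$, and $|u'''|\le(\max_j|\lambda_j|)\,u''$ holds term by term. For general matrices the coefficients may be negative, and Song and Zhang instead estimate several families of noncommutative products. This raises a question:

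> *Does the inequality of the diagonal case survive for a reason that needs no matrix calculus?*

We show that it does, with the same constant.

### 1.1 Our results

**Theorem 1.1** (Informal version of Theorem 2.1). *Under the assumptions of [SZ26], the matrix Lee–Sidford barrier, suitably scaled, is self-concordant with parameter $400\,m\lceil\log(2mn)\rceil^2$.*

Theorem 2.1 contains every assertion of the main geometric theorem [SZ26, Theorem 2.1], for the same potential and with equal or better constants. Song and Zhang also build a randomized SDP solver on that theorem. We do not reprove its running-time analysis.

### 1.2 Comparison with earlier work

The table lists the steps that we replace.

| Step | [SZ26] | This work |
|---|---|---|
| Third derivative of a trace power | Expansion and term-by-term estimates (Lemmas 5.2–5.3) | Hölder's inequality and a scalar identity |
| Motion of the slack | Extension to all positive definite slacks, then correction from curves to lines | One cubic approximation, with no correction terms |
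| Divergence at the boundary | Dual formulation of the potential | Volume of a thin slab |

Several ingredients remain those of [SZ26]: the symmetric dilation, the exponential trial weights, the sum of squares for the second derivative with its use to bound the motion of the weight, and the rounding argument. We prove each in the form needed here. The basis in Lemma 5.1 is a Lewis basis [Lew78], whose Schatten-class version goes back to Tomczak-Jaegermann [TJ80]; see also [NPS17].

Up to a rotation of the plane, entire functions with $|u(x+i\eta)|\le u(x)$ are Linnik's *ridge functions*. Michelen and Sahasrabudhe [MS19] and Eremenko and Fryntov [EF21] used the ridge property to bound higher cumulants by the variance, and their work suggested Lemma 4.2. They argue with harmonic functions in a zero-free region. For exponential sums we use instead a classical convolution kernel [HW55], which gives the sharp constant.

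### 1.3 Technical overview

**Step 1: the ridge property replaces positive coefficients.** If an exponential sum $u$ is a ridge function, then $w(x):=u(x)-\operatorname{Re}u(x+2\pi i)$ is nonnegative. When all exponents lie in $(-1,1)$, we have $2\pi^2u''=k*k*w$, where $k$ is the logistic density. Since $|k'|\le k$, it follows that $|u'''|\le u''$.

**Step 2: trace powers are ridge functions.** Giving the variable an imaginary part multiplies each factor of the trace by a contraction. Hölder's inequality then bounds the trace by its value on the real axis.

**Step 3: the inverse slack is an exponential sum to third order.** We have
$$\theta(z):=\frac{3+8e^{-z}+e^{-4z}}{12}=1-z+z^2-z^3+O(z^4)=\frac1{1+z}+O(z^4).\tag{1.1}$$
Replacing $(I+tT)^{-1}$ by $\theta(tT)$ therefore preserves three derivatives, and Steps 1 and 2 apply directly along straight lines.

### 1.4 Organization

Section 2 states the theorem, and Section 3 fixes notation. Section 4 carries out Steps 1 and 2. Section 5 treats the optimal weight at a fixed point. Section 6 carries out Step 3 and completes the proof.

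## 2 The main geometric result

For $y\in\Omega$, $h\in\mathbb R^m$ and an $m\times m$ matrix $G\succ0$, put
$$B_i:=S(y)^{-1/2}A_iS(y)^{-1/2},\qquad B_h:=\sum_ih_iB_i,\qquad \mathcal L_y(G):=\sum_{i,j}G_{ij}B_iB_j,$$
$$K_y:=\{h:\|B_h\|_{\rm op}\le1\},\qquad \mathcal E_G:=\{G^{1/2}\xi:\|\xi\|_2\le1\}.$$
For an integer $s\ge2$ and $p:=2s$, the potential of Song and Zhang is
$$\Phi_p(y):=\frac12\min_{G\succ0}f_y(G),\qquad f_y(G):=\frac1s\operatorname{tr}[\mathcal L_y(G)^s]-\log\det G-m.$$

**Theorem 2.1** (Matrix Lee–Sidford barrier). *Suppose that $\Omega\neq\varnothing$, that the $A_i$ are linearly independent, and that $\bigcap_i\ker A_i=\{0\}$. Take an integer $s\ge2\log(2mn)$ and a number $\alpha\ge100s^2$. Set $F:=\alpha\Phi_p$ and $\nu:=\alpha m$. The following statements hold for all $y\in\Omega$ and $h\in\mathbb R^m$.*

*(a) The function $f_y$ has a unique minimizer $G_*=G_*(y)$, which is smooth in $y$, and*
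$$\operatorname{tr}[\mathcal L_y(G_*)^s]=m,\qquad \Phi_p(y)=-\frac12\log\det G_*+\frac m{2s}-\frac m2.$$

*(b) $F$ is a $\nu$-self-concordant barrier for $\Omega$. That is, $\nabla^2F\succ0$, $F$ tends to $+\infty$ at each boundary point, and*
$$|\nabla^3F(y)[h,h,h]|\le2\bigl(\nabla^2F(y)[h,h]\bigr)^{3/2},\qquad |\nabla F(y)[h]|^2\le\nu\,\nabla^2F(y)[h,h].$$

*(c) Define*
$$M_y:=\frac12\Bigl(\mathcal L_y(G_*)^s+\sum_{i,j}(G_*)_{ij}B_i\mathcal L_y(G_*)^{s-1}B_j\Bigr),\qquad Q_y[h,h]:=\operatorname{tr}[M_yB_h^2].$$
*Then $M_y\succ0$, $\operatorname{tr}[M_y]=m$, and*
$$\nabla F(y)[h]=-\alpha\operatorname{tr}[M_yB_h],\qquad \alpha Q_y\preceq\nabla^2F(y)\preceq\alpha(2s+1)Q_y.$$

*(d) We have $\|B_h\|_{\rm op}^2\le\frac72Q_y[h,h]$ and*
$$m^{-1/(2s)}\mathcal E_{G_*}\subseteq K_y\subseteq\bigl(m^{1-1/s}n^{1/s}\bigr)^{1/2}\mathcal E_{G_*}.$$

*(e) We have*
$$\bigl\|G_*^{-1/2}\,\nabla G_*(y)[h]\,G_*^{-1/2}\bigr\|_F\le\sqrt{6\,\nabla^2F(y)[h,h]/\alpha}.$$

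The theorem of [SZ26] is the case $s=2\lceil\log(2mn)\rceil$ and $\alpha=10^6s^2$, with $9$ in place of $7/2$.

## 3 Preliminaries

Let $\|N\|_p$ be the $\ell_p$ norm of the singular values of a complex square matrix $N$. We use Hölder's inequality and the ideal property of Schatten norms [Bha97, Chapter IV], in the form
$$|\operatorname{tr}[N^p]|\le\|N\|_p^p,\qquad \|N\Gamma\|_p\le\|N\|_p\|\Gamma\|_{\rm op}.\tag{3.1}$$
We also use the convexity of $X\mapsto\operatorname{tr}[X^s]=\|X\|_s^s$ on positive semidefinite matrices.

For real symmetric $A,X$ and integers $a,b\ge0$,
$$\operatorname{tr}[XA^aXA^b]\le\operatorname{tr}[|A|^{a+b}X^2].\tag{3.2}$$
Indeed, in an eigenbasis of $A$ the left side is $\sum_{i,j}X_{ij}^2\lambda_i^a\lambda_j^b$, and the weighted AM–GM inequality applies to each term.

## 4 Ridge sums and trace powers

**Definition 4.1** (Ridge sum). An *exponential sum of type at most $\tau$* is a finite sum $u(z)=\sum_jc_je^{\lambda_jz}$ with $c_j\in\mathbb R$ and $\lambda_j\in[-\tau,\tau]$. It is a *ridge sum* if $|u(x+i\eta)|\le u(x)$ for all $x,\eta\in\mathbb R$.

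Every sum with positive coefficients is a ridge sum. The next lemma extends their third-derivative bound to the whole class.

**Lemma 4.2** (Third derivative of a ridge sum). *A ridge sum $u$ of type at most $\tau$ satisfies $|u'''|\le\tau u''$ on $\mathbb R$.*

*Proof.* We write $u''$ as a smoothing of a nonnegative function. By passing to $u(z/\tau')$ and letting $\tau'\downarrow\tau$, it suffices to prove $|u'''|\le u''$ when all $|\lambda_j|<1$.

Let $k(x):=e^x/(1+e^x)^2$. Then $k'(x)=-\tanh(x/2)\,k(x)$, so $|k'|\le k$. For $|\lambda|<1$, Euler's beta integral gives
$$\int_{\mathbb R}e^{\lambda x}k(x)\,dx=\int_0^\infty\frac{r^\lambda\,dr}{(1+r)^2}=\frac{\pi\lambda}{\sin\pi\lambda},$$
with value $1$ at $\lambda=0$. Thus convolution with $k$ multiplies $e^{\lambda x}$ by $\pi\lambda/\sin\pi\lambda$. By the ridge property,
$$w(x):=u(x)-\operatorname{Re}u(x+2\pi i)=2\sum_jc_j\sin^2(\pi\lambda_j)\,e^{\lambda_jx}$$
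is nonnegative. Convolving twice cancels the sines and gives $k*k*w=2\pi^2u''$. Since $k*w\ge0$,
$$2\pi^2|u'''|=|k'*(k*w)|\le k*(k*w)=2\pi^2u''.$$
Differentiation under the integral is valid because $|k'(x)|\le e^{-|x|}$ and all $|\lambda_j|<1$. ∎

We now apply this lemma to trace powers.

**Lemma 4.3** (Trace powers). *Let $Z$ be real symmetric and let $p\geq2$ be even. Let $\Lambda(z)$ be a diagonal matrix whose diagonal entries are nonzero exponential sums of type at most $\rho$ with positive coefficients. Then $u(z):=\frac1p\operatorname{tr}[(Z\Lambda(z))^p]$ satisfies $|u'''|\le p\rho\,u''$ on $\mathbb R$.*

*Proof.* The function $u$ is a real polynomial of degree $p$ in the entries of $\Lambda$, so it is an exponential sum of type at most $p\rho$. For real $x,\eta$, write $\Lambda(x+i\eta)=\Lambda(x)^{1/2}\Gamma\Lambda(x)^{1/2}$. The matrix $\Gamma$ is diagonal, and $\|\Gamma\|_{\rm op}\le1$ because the coefficients are positive. With $N:=\Lambda(x)^{1/2}Z\Lambda(x)^{1/2}$, (3.1) gives
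$$p\,|u(x+i\eta)|=|\operatorname{tr}[(N\Gamma)^p]|\le\|N\|_p^p=\operatorname{tr}[N^p]=p\,u(x),$$
since $N$ is real symmetric and $p$ is even. Hence $u$ is a ridge sum, and Lemma 4.2 applies. ∎

**Remark 4.4.** Take $Z=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ and $\Lambda(z)=\operatorname{diag}(e^{2z\mathsf L},e^{2z\mathsf R})$ in eigenbases of symmetric matrices $\mathsf L,\mathsf R$. Lemma 4.3 then gives the third-derivative bound of [SZ26, Lemma 5.3] with $4s$ in place of $40s$. Scalars $\mathsf L=\mathsf R$ show that $4s$ is optimal.

## 5 The optimal weight and its ellipsoid

Fix $y\in\Omega$. For $G\succ0$, set
$$U_a:=\sum_i(G^{1/2})_{ia}B_i,\qquad U:=[U_1\ \cdots\ U_m],\qquad D:=UU^\top=\mathcal L_y(G),\qquad W:=D^{s-1}.$$
The $U_a$ have the same span as the $B_i$, and hence a trivial common kernel. Therefore $D\succ0$.

**Lemma 5.1** (Optimal weight). *Part (a) of Theorem 2.1 holds, and at $G=G_*$ we have*
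$$\operatorname{tr}[WU_aU_b]=\delta_{ab}.\tag{5.1}$$

*Proof.* The trace term of $f_y$ is convex, and $-\log\det$ has positive definite Hessian. Hence $\nabla^2f_y\succ0$. Linear independence gives $\operatorname{tr}[\mathcal L_y(G)]\ge c\operatorname{tr}[G]$ for some $c>0$. Since $x^s/s\ge x-1$ for $x\ge0$,
$$f_y(G)\ge c\operatorname{tr}[G]-\log\det G-m-n.$$
The sublevel sets are therefore compact in the positive definite cone, and a unique minimizer exists. It is smooth in $y$ by the implicit function theorem.

The equation $\nabla f_y(G_*)=0$ reads $\operatorname{tr}[WB_iB_j]=(G_*^{-1})_{ij}$, which is (5.1). Summing over $a=b$ gives $\operatorname{tr}[D^s]=m$, and the formula for $\Phi_p$ follows. ∎

From now on, $U,D,W$ are taken at $G=G_*$. Then
$$M_y=\frac12\Bigl(D^s+\sum_aU_aWU_a\Bigr)\succeq\frac12D^s\succ0,\qquad \operatorname{tr}[M_y]=\operatorname{tr}[D^s]=m.\tag{5.2}$$
We also fix $h\ne0$ and write
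$$T:=B_h\ne0,\qquad q:=Q_y[h,h]>0,\qquad v:=\nabla^2\Phi_p(y)[h,h].$$

**Lemma 5.2** (Rounding). *Part (d) of Theorem 2.1 holds.*

*Proof.* Let $\xi:=G_*^{-1/2}h$, so that $T=U(\xi\otimes I_n)$. Then
$$\|T\|_{\rm op}^2\le\|D\|_{\rm op}\|\xi\|_2^2\le m^{1/s}\|\xi\|_2^2,$$
which is the inner containment. By (5.1) and the scalar Hölder inequality in an eigenbasis of $D$,
$$\|\xi\|_2^2=\operatorname{tr}[D^{s-1}T^2]\le\operatorname{tr}[D^sT^2]^{1-1/s}\operatorname{tr}[T^2]^{1/s}\le\operatorname{tr}[D^sT^2]^{1-1/s}\bigl(n\|T\|_{\rm op}^2\bigr)^{1/s}.$$
Inserting $\operatorname{tr}[D^sT^2]\le m\|T\|_{\rm op}^2$ gives the outer containment. Inserting $\operatorname{tr}[D^sT^2]\le2q$ instead and combining the two displays gives $\|T\|_{\rm op}^2\le2(mn)^{1/(s-1)}q$. Since $s-1\ge2\log(mn)$, this is at most $2\sqrt e\,q<\frac72q$. ∎

## 6 Self-concordance of the barrier

### 6.1 Reduction to an exponential sum

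For a symmetric $m\times m$ matrix $V$, define the following matrices of order $(m+1)n$:
$$Z:=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad \widehat V:=\operatorname{diag}(0,V)\otimes I_n,\qquad \widehat T:=I_{m+1}\otimes T.$$
The last two commute. With $\theta$ from (1.1), let
$$\Lambda(z):=e^{z\widehat V}\theta(z\widehat T),\qquad u_V(z):=\frac1p\operatorname{tr}[(Z\Lambda(z))^p].$$
Two choices of $V$ will be used, namely $0$ and
$$V_*:=G_*^{-1/2}\,\nabla G_*(y)[h]\,G_*^{-1/2}.$$

**Lemma 6.1** (Derivatives of the potential). *We have*
$$2\nabla\Phi_p(y)[h]=u_0'(0),\qquad 2v=u_{V_*}''(0)\le u_0''(0),\qquad 2\nabla^3\Phi_p(y)[h,h,h]=u_{V_*}'''(0).$$

*Proof.* We evaluate $f_{y+th}$ at the trial weight $G(t):=G_*^{1/2}e^{tV}G_*^{1/2}$, for small real $t$. Put $P:=(I+tT)^{-1}$, so that $S(y+th)^{-1}=S(y)^{-1/2}PS(y)^{-1/2}$. Then $\mathcal L_{y+th}(G(t))$ is similar to
$$\sum_{i,j}G(t)_{ij}B_iPB_jP=U(e^{tV}\otimes P)\cdot U^\top P.$$
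The two factors on the right are the off-diagonal blocks of $Ze^{t\widehat V}(I+t\widehat T)^{-1}$, whose diagonal blocks vanish. The $p$th power of that matrix thus has trace $2\operatorname{tr}[\mathcal L_{y+th}(G(t))^s]$. By (1.1),
$$f_{y+th}(G(t))=u_V(t)-t\operatorname{tr}[V]-\log\det G_*-m+O(t^4).\tag{6.1}$$

The left side is at least $2\Phi_p(y+th)$, with equality at $t=0$. Taking $V=0$ gives the gradient formula and $2v\le u_0''(0)$.

For $V=V_*$, the trial weight differs from $G_*(y+th)$ by $O(t^2)$. The gradient of $f_{y+th}$ vanishes at $G_*(y+th)$, so the left side of (6.1) equals $2\Phi_p(y+th)+O(t^4)$. Comparing second and third derivatives proves the remaining identities. ∎

### 6.2 Gradient and Hessian

We compute only the first two derivatives of $u_V$.

**Lemma 6.2** (First and second derivatives). *We have $u_0'(0)=-2\operatorname{tr}[M_yT]$ and $u_0''(0)\le2(p+1)q$. For every symmetric $V$, we have $u_V''(0)\ge2q$ and*
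$$\|V\|_F\le\sqrt{u_V''(0)-2q}+2\sqrt q.$$

*Proof.* The diagonal $n\times n$ blocks of $Z^p=\operatorname{diag}(D^s,U^\top WU)$ sum to $2M_y$. Hence $\operatorname{tr}[Z^p\widehat T]=2\operatorname{tr}[M_yT]$ and $\operatorname{tr}[Z^p\widehat T^2]=2q$. Let $J:=\widehat V-\widehat T$, so that $\Lambda(0)=I$, $\Lambda'(0)=J$ and $\Lambda''(0)=J^2+\widehat T^2$. The product rule gives
$$u_V'(0)=\operatorname{tr}[Z^pJ],\qquad u_V''(0)=2q+\sum_{j=0}^{p-1}\kappa_j,\qquad\text{where }\kappa_j:=\operatorname{tr}[JZ^jJZ^{p-j}].$$
For $V=0$ we have $J=-\widehat T$, and (3.2) gives $\kappa_j\le2q$. This proves both claims about $u_0$.

*The lower bound.* Write
$$Y:=ZJ+JZ=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad X:=U(V\otimes I_n)-TU-U(I_m\otimes T).$$
For $0\le r\le s-1$, expanding both copies of $Y$ gives
$$\|Z^rYZ^{s-1-r}\|_F^2=\kappa_{2r}+2\kappa_{2r+1}+\kappa_{2r+2}.$$
Sum over $r$, use $\kappa_p=\kappa_0$, and keep the two equal terms $r=0$ and $r=s-1$. This yields
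$$u_V''(0)-2q=\frac12\sum_{r=0}^{s-1}\|Z^rYZ^{s-1-r}\|_F^2\ge\operatorname{tr}[Z^{p-2}Y^2]\ge\|W^{1/2}X\|_F^2,$$
where the last step keeps the leading $n\times n$ block.

*The bound on $V$.* By (5.1), $\|W^{1/2}U(V\otimes I_n)\|_F=\|V\|_F$. By (3.2) and (5.2), the other two terms of $X$ satisfy
$$\|W^{1/2}TU\|_F^2+\|W^{1/2}U(I_m\otimes T)\|_F^2=\operatorname{tr}[TD^{s-1}TD]+\sum_a\operatorname{tr}[U_aWU_aT^2]\le2q.$$
These two norms therefore sum to at most $2\sqrt q$. The triangle inequality gives $\|V\|_F\le\|W^{1/2}X\|_F+2\sqrt q$. ∎

### 6.3 Proof of the main geometric result

*Proof of Theorem 2.1.* Parts (a) and (d) are Lemmas 5.1 and 5.2. In particular, $F$ is smooth.

*Parts (c) and (e).* Lemmas 6.1 and 6.2 give
$$\nabla\Phi_p(y)[h]=-\operatorname{tr}[M_yT],\qquad q\le v\le(2s+1)q,\qquad \|V_*\|_F\le\sqrt{2(v-q)}+2\sqrt q\le\sqrt{6v},$$
where the last step is Cauchy–Schwarz. Together with (5.2), these are Parts (c) and (e). It remains to prove Part (b).

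*Convexity and the gradient bound.* The Hessian is positive definite because $v\ge q>0$. By Cauchy–Schwarz,
$$|\nabla F(y)[h]|^2=\alpha^2\operatorname{tr}[M_yT]^2\le\alpha^2\operatorname{tr}[M_y]\,q\le\nu\cdot\alpha v.$$

*The third derivative.* Take a common real orthonormal eigenbasis of $\widehat V_*$ and $\widehat T$. In this basis $\Lambda(z)$ is diagonal, with entries $e^{\beta z}\theta(\gamma z)$ where $|\beta|\le\|V_*\|_F$ and $|\gamma|\le\|T\|_{\rm op}$. These exponential sums have positive coefficients, and by Parts (d) and (e) their type is at most
$$\rho:=\|V_*\|_F+4\|T\|_{\rm op}\le\bigl(\sqrt6+4\sqrt{7/2}\bigr)\sqrt v\le10\sqrt v.$$
Lemmas 4.3 and 6.1 now give
$$|\nabla^3F(y)[h,h,h]|=\frac\alpha2|u_{V_*}'''(0)|\le\alpha p\rho\,v\le\frac{20s}{\sqrt\alpha}(\alpha v)^{3/2}\le2(\alpha v)^{3/2}.$$

*The boundary.* Let $y\to\bar y\in\partial\Omega$. Since $\Omega$ is convex, there is a unit vector $\ell$ with $\ell^\top(x-\bar y)\ge0$ for all $x\in\overline\Omega$. Every $h\in K_y$ has $y\pm h\in\overline\Omega$, so $|\ell^\top h|\le\|y-\bar y\|_2$. It also has $\|\sum_ih_iA_i\|_{\rm op}\le\|S(y)\|_{\rm op}$, so $K_y$ stays in a fixed ball by linear independence.

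Thus $\operatorname{vol}(K_y)\to0$. Part (d) forces $\det G_*(y)\to0$, and Part (a) gives $F(y)\to+\infty$. ∎

## AI Methodology

The proofs and text were produced by an AI model. They have not been refereed or formally verified.
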